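# The Dependence Range of Block Directed Markov Random Fields: Sharp Rates for Every Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Directed Markov Random Fields (BDMRFs) model mixed data by chaining exponential family conditional random fields over ordered blocks of variables. Their pairwise form with linear covariate functions has one parameter for each mean and each pair of variables. We ask which correlation matrices this form reproduces exactly. Its *dependence radius* is the supremum of those $\rho$ for which it reproduces every $p\times p$ correlation matrix shrunk toward the identity by the factor $\rho$. For one block of balanced binary variables, the radius is known to be of order $1/\log p$. We prove that for a fixed number $m\ge2$ of such blocks, of comparable sizes, its exact order is
$$p^{-(2^{m-1}-1)/(2^m-1)} .$$
The exponents are $1/3,\ 3/7,\ 7/15,\dots$, so every added block costs a further power of $p$. For any mixture of uniformly bounded statistics, the radius is at least of order $1/p$. This order is exact when a constant fraction of the nodes lie in the first block and share a skewed law, and a constant fraction lie in later blocks. For three or more Poisson variables with a common mean, the radius is zero. Our main tool is a tail bound for moment-matched Ising conditional random fields. It assumes only weak correlations, and it holds past the critical point.

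## 1 Introduction

### 1.1 Motivation

Yang et al. [15] introduced BDMRFs to obtain joint distributions with rich dependence among binary, count and continuous variables. Undirected mixed models often cannot be normalized. Directing the edges between blocks relaxes this restriction and leaves the number of parameters unchanged.

Neither normalizability nor a parameter count says what dependence a model can express. A basic test is whether it can have prescribed means and correlations. Gaussian models with free variances pass this test for every ordering of the blocks. An Ising model passes it for every target in the interior of the feasible set. One might therefore expect directed edges to cost little.

We show that they cost a power of the dimension, and we find the power. The reason is that each block is fitted without regard to later ones. An early block can have the right correlations and still take, with small probability, values far outside its usual range. A later block of bounded variables cannot follow it there, although the target correlations may require it to do so.

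### 1.2 Background and Related Work

#### 1.2.1 Mixed graphical models

BDMRFs extend the auto-models of Besag [4] and the chain models of Lauritzen and Wermuth [11]. The analysis in [15] covers Markov properties, normalizability and structure recovery, but not the range of attainable correlations. Poisson fields admit only non-positive couplings [4], which led to the truncated and sub-linear variants of [16]. Both variants have bounded sufficient statistics.

#### 1.2.2 Ranges of correlation

The feasible correlation matrices of balanced binary variables form an affine copy of the cut polytope [10]; see [6] for other means. The gap between this polytope and the set of all correlation matrices is the Grothendieck constant of the complete graph, which has order $\log p$ [1, 7].

The closest question to ours is that of Schäfer [13], who considered matching correlations with blocks of size one and argued that the range is then unrestricted. Our sharp rates concern large blocks, and we do not use that claim. Our Lemma 2 is a clipped version of the conditional linear family of Qaqish [12]. The analysis of the clipping follows the idea used in [2, 7].

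#### 1.2.3 Ising models near criticality

Concentration for Ising models is known under spectral conditions on the couplings [3, 8]. The models fitted here can violate those conditions, since a common correlation much larger than $p^{-1/2}$ already forces a supercritical Curie–Weiss model. We use Callen's identity [5] and the Gaussian representation of Curie–Weiss models [9]. Bimodality of moment-matched homogeneous Ising models has been observed in neuroscience [17], and a related effect underlies Theorem 3.

### 1.3 Summary & Organization

Section 2 defines the dependence radius. Section 3 contains the main result, for balanced binary variables. Section 4 treats skewed and count-valued variables. For a fixed number of blocks of comparable sizes, the orders of the radius are as follows.

| Node law | One block | Two blocks | $m\ge2$ blocks |
|---|---|---|---|
| Binary, mean $1/2$ | $1/\log p$ (known) | $p^{-1/3}$ | $p^{-(2^{m-1}-1)/(2^m-1)}$ |
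| Bounded and skewed | at least $1/\log p$ | $1/p$ | $1/p$ |
| Poisson, $p\ge3$ | $0$ | $0$ | $0$ |

Proofs are in the Appendix.

## 2 The Dependence Radius

### 2.1 Model Specification

Each node $s$ has a reference law $\nu_s$, the member of its exponential family that has the desired mean. We identify the node with its sufficient statistic $X_s$, standardized to have mean $0$ and variance $1$ under $\nu_s$. A *balanced binary* node is one for which $\nu_s$ is uniform on $\{-1,1\}$.

Fix an ordered partition $V_1,\dots,V_m$ of the $p$ nodes. Write $Y$ for the variables of one block and $W$ for those of all earlier blocks. In this paper a BDMRF is a product, over the blocks, of conditional random fields (CRFs)
$$P(dy\mid w)\ \propto\ \exp\Big\{h(w)\cdot y+\tfrac12\,y^\top Jy\Big\}\prod_s\nu_s(dy_s), \tag{1}$$
where $h$ is affine and $J$ is symmetric with zero diagonal. This is the pairwise model with linear covariate functions that is estimated in [15]. We allow all edges, so our impossibility results apply to every sparser graph.

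A model *attains* a correlation matrix $\Gamma$ if $EX_s=0$ and $EX_sX_t=\Gamma_{st}$ for all $s\ne t$. For $0\le\rho<1$, let
$$\mathcal C(\rho)=\{(1-\rho)I+\rho\Sigma:\ \Sigma\text{ a correlation matrix}\}.$$
Equivalently, $\Gamma$ has unit diagonal and $\Gamma\succeq(1-\rho)I$. These are the correlation matrices of a signal plus independent noise, where the signal carries at most a fraction $\rho$ of each variance. The *dependence radius* of the ordered partition is
$$\rho^*=\sup\{\rho:\ \text{every }\Gamma\in\mathcal C(\rho)\text{ is attained by a BDMRF}\}.$$

### 2.2 Comparison to Mixed MRFs

With one block, (1) is an undirected mixed MRF. For balanced binary nodes it attains the interior of the feasible set [14]. By convex duality, $1/\rho^*$ is then the Grothendieck constant of the complete graph, so $\rho^*\asymp1/\log p$ by [1, 7].

More generally, suppose $|X_s|\le L$ for all $s$. Given random signs $\varepsilon_s$, draw the $X_s$ independently from $(1+\varepsilon_sx/2L)\,\nu_s(dx)$. This multiplies all correlations by $1/4L^2$, and Lemma 1 gives $\rho^*\ge c/(L^2\log p)$. The polynomial losses below are therefore caused by the directed edges.

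## 3 Balanced Binary Variables

### 3.1 The Cost of Each Block

Let
$$\gamma_m=\frac{2^{m-1}-1}{2^m-1}.$$

**Theorem 1.** *Let all nodes be balanced binary. Fix $m\ge2$ and $\kappa>0$, and let $p$ be sufficiently large.*

*(a) Every ordered partition into at most $m$ blocks has $\rho^*\ge c\,p^{-\gamma_m}$, where $c>0$ is an absolute constant.*

*(b) Every ordered partition into $m$ blocks, each with at least $\kappa p$ nodes, has $\rho^*\le C\,p^{-\gamma_m}$, where $C$ depends only on $m$ and $\kappa$.*

The two bounds agree up to constants. They give a strict hierarchy: some matrices are attained by every partition into $m$ blocks, but not by a given partition into $m+1$ comparable blocks. Reordering the blocks does not help.

**Corollary 1.** *In the setting of Theorem 1(b), with a larger $C$, there is a single matrix in $\mathcal C(Cp^{-\gamma_m})$ that is attained under none of the $m!$ orders of the blocks.*

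### 3.2 Tails of Moment-Matched Models

Theorem 1(a) follows from a description of how far a fitted model can stray. Write $\|Z\|=(EZ^2)^{1/2}$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $m\ge2$ and $\delta>0$, let $p$ be sufficiently large, and suppose $p^{-1/2+\delta}\le\rho\le c\,p^{-\gamma_m}$. Partition $p$ balanced binary nodes into at most $m$ ordered blocks. Then every $\Gamma\in\mathcal C(\rho)$ is attained by a BDMRF. Moreover, for $1\le i\le m-1$, every affine function $Z$ of the first $i$ blocks satisfies*
$$P\Big(|Z|>\big(C\sqrt p\,\rho\big)^{2^i-1}\|Z\|\Big)=O(p^{-A})\quad\text{for every }A,$$
*uniformly in $\Gamma$ and $Z$.*

The case $m=2$ is a statement about ordinary Ising models. If the correlation matrix lies in $\mathcal C(\rho)$, with $\rho$ in the stated range, then each linear statistic stays within $C\sqrt p\,\rho$ standard deviations with overwhelming probability. Nothing is assumed about the couplings.

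The exponent arises as follows. Put $T=\sqrt p\,\rho$, and suppose that statistics of the earlier blocks can reach $R$ standard deviations. They can then shift the means of the next block by $R\sqrt\rho$. The entropy of a balanced binary variable differs from a quadratic at fourth order, so the block departs from Gaussian behavior by a total energy of $p(R\sqrt\rho)^4$. This energy pays for a deviation of $TR^2$ standard deviations. Iterating $R\mapsto TR^2$ from $R=1$ gives $T^{2^i-1}$. The last block fails when $T^{2^{m-1}-1}\sqrt\rho$ exceeds a constant, which happens at $\rho\asymp p^{-\gamma_m}$.

## 4 Skewed and Count-Valued Variables

### 4.1 Bounded Statistics

For most bounded families, the whole loss occurs at the first block boundary.

**Theorem 3.** *Suppose $|X_s|\le L$ for all $s$. The laws $\nu_s$ may differ.*

*(a) Every ordered partition has $\rho^*\ge c/p$, where $c>0$ depends only on $L$.*

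*(b) Let $\nu$ satisfy $\int e^{tx}\nu(dx)>e^{t^2/2}$ for some $t$. If $V_1$ contains $N$ nodes with law $\nu$, and at least $N$ nodes lie outside $V_1$, then $\rho^*\le C/N$, where $C$ depends only on $\nu$ and $L$.*

The condition in (b) holds whenever $\nu$ has nonzero third moment. The unattainable matrix is a one-factor model with two distinct nonzero loadings, and all its correlations are $O(1/N)$. The proof uses only the boundedness of the later nodes, so nonlinear covariate functions do not remove the obstruction.

### 4.2 Poisson Statistics

A Poisson CRF may have positive weights on its parents. This is not enough to represent even weak exchangeable dependence.

**Theorem 4.** *Let $p\ge3$, and let every node be Poisson with mean $\lambda$. For all sufficiently small $\rho>0$, depending on $\lambda$, no ordered partition attains the matrix whose off-diagonal entries all equal $\rho$. Hence $\rho^*=0$.*

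### 4.3 Examples

**Mutations and expression.** The case study in [15] places an Ising block of genomic aberrations before a sub-linear Poisson block of expression levels. Suppose that the aberrations have a common frequency other than $1/2$, and that the blocks have comparable sizes. Theorem 3 gives a radius of order $1/p$. The undirected model on the same nodes has radius at least of order $1/\log p$.

**Repeated measurements.** If balanced binary variables are recorded at $m$ times, with one equal-sized block per time, Theorem 1 applies. Two times give the radius $p^{-1/3}$ and three give $p^{-3/7}$, up to constants.

## 5 Discussion

Directed edges make mixed models easier to normalize, but they reduce the range of correlations that can be reproduced. We have determined the reduction, up to constants, for every fixed number of comparable blocks and for every common binary marginal.

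The results concern exact matching and worst-case targets, and a particular data set may be fitted well outside the radius. We have not determined the exact rate when $m$ grows with $p$ in the balanced case, or for non-binary laws that fail the condition of Theorem 3(b).

## 6 Appendix

A *form* is an affine function of the variables, and $|\cdot|$ is the Euclidean norm. A quantity is *negligible* if it is $O(p^{-A})$ for every $A$, uniformly over the targets and forms considered. Constants $c,C$ may change from line to line.

### 6.1 Two Lemmas

Fix the law of $W$, with nonsingular covariance matrix. For a kernel $Q(dy\mid w)$ on the next block, let $\tau(Q)$ be the vector of moments $EY_s$, $EY_sW_t$ and $EY_sY_t$ ($s<t$). Let $\mathcal D(Q)=E\,\mathrm{KL}\big(Q(\cdot\mid W)\,\|\otimes_s\nu_s\big)$. The first lemma is standard exponential family theory [14].

**Lemma 1.** *Let the statistics be bounded.*

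*(a) A CRF $P$ is the unique minimizer of $\mathcal D$ among kernels with moments $\tau(P)$.*

*(b) If $Q$ has a strictly positive density, some CRF has moments $\tau(Q)$. Its parameters depend continuously on these moments.*

*Proof.* If $\tau(Q)=\tau(P)$, the log-density of $P$ has the same expectation under both kernels. So $\mathcal D(Q)=\mathcal D(P)+E\,\mathrm{KL}(Q\|P)$, which gives (a).

For (b), let $A_\theta(w)$ be the log-partition function of (1). The function $\theta\mapsto\theta\cdot\tau(Q)-EA_\theta(W)$ has negative definite Hessian. It tends to $-\infty$ along every ray, because under a positive density a nonconstant statistic has mean strictly below its essential supremum. Its maximizer matches the moments. Continuity follows from the inverse function theorem. ∎

By induction, two BDMRFs with the same means and cross moments on the first $i$ blocks have the same law there.

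**Lemma 2.** *Let $n\le p$ and $\mu\in\mathbb R^n$. Let $B$ be unit lower triangular, with $\sum_{i<j}B_{ji}^2\le\alpha\le p^{-1/5}$ for each $j$. Generate signs $Y_1,\dots,Y_n$ in turn, as follows. Put $\ell_j=\mu_j+\sum_{i<j}B_{ji}d_i$, and let $\bar y_j$ be $\ell_j$ clipped to $[-\frac12,\frac12]$. Draw $Y_j$ with conditional mean $\bar y_j$, and put $d_j=Y_j-\bar y_j$. Then*
$$Y-\mu=Bd+z,\qquad |z_j|\le|\mu_j|+2\sqrt p,\qquad E\bar y_j^4\le C(\mu_j^4+\alpha^2).$$
*If $|\mu|_\infty\le1/4$, then $E|z|^2$ is negligible.*

*Proof.* Take $z=\bar y-\ell$. The $d_i$ are martingale differences, and Azuma's inequality gives $P(|\ell_j-\mu_j|>t)\le2e^{-t^2/2\alpha}$. All the claims follow. ∎

### 6.2 Proof of Theorem 2 and Theorem 1(a)

Theorem 1(a) follows from Theorem 2 on taking $\delta<\frac12-\gamma_m$.

Put $T=\sqrt p\,\rho\ge p^\delta$. Say that $W$ has *reach* $R$ if $P(|Z|>R\|Z\|)$ is negligible for every form $Z$ in $W$. The empty vector has reach $1$. Suppose that the earlier blocks attain their part of $\Gamma$ and have reach $R\ge1$. We prove two claims about the next block $Y$, which has $n$ nodes.

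* **Existence.** If $R\sqrt\rho\le1/12$, some CRF extends the model so as to match $\Gamma$.
* **Propagation.** Let $R'=C_2TR^2$, for a suitable absolute constant $C_2\ge1$. If $R'\sqrt\rho\le1/12$, then $(W,Y)$ has reach $R'$.

These prove the theorem. Indeed, they give $R_i=(C_2T)^{2^i-1}$ for the first $i$ blocks, and
$$R_{m-1}\sqrt\rho\le(C_2c)^{2^{m-1}-1}\sqrt c\le1/12$$
when $c$ is small.

Put
$$\mu=\Gamma_{YW}\Gamma_{WW}^{-1}W,\qquad S=\Gamma_{YY}-\Gamma_{YW}\Gamma_{WW}^{-1}\Gamma_{WY}.$$
The condition $\Gamma\succeq(1-\rho)I$ has three consequences for any law on signs that attains $\Gamma$.

* Every form satisfies $\sup|Z|\le3\sqrt p\,\|Z\|$.
* The projection of a node onto the forms in the other nodes has norm at most $\sqrt\rho$. In particular, $\|\mu_s\|\le\sqrt\rho$.
* We have $S\succeq(1-\rho)I$ and $S_{ss}\le1$.

#### Existence

Let $\tau$ be the target moment vector. Off-diagonal entries of $\Gamma$ are at most $\rho$ in absolute value, so $(1+1/p)\tau$ corresponds to a matrix in $\mathcal C(2\rho)$. In this paragraph, let $\mu$ and $S$ refer to that matrix. Write $S=B\,\mathrm{diag}(v)B^\top$ with $B$ unit lower triangular. Then $v_j\ge1-2\rho$ and $\sum_{i<j}B_{ji}^2\le3\rho$. Apply Lemma 2 conditionally on $W$. We have $|\mu|_\infty\le1/4$ outside a negligible event, so $E|z|^2$ is negligible. The $d_j$ are orthogonal to each other and to all functions of $W$. Hence, up to negligible terms,
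$$\|\mu_j\|^2+\sum_{i\le j}B_{ji}^2\,Ed_i^2=1=\|\mu_j\|^2+\sum_{i\le j}B_{ji}^2\,v_i .$$
Since $3\rho<1/2$, it follows that $\max_j|Ed_j^2-v_j|$ is negligible. The moment vector $\tau'$ of this kernel is therefore negligibly far from $(1+1/p)\tau$.

We may now write $\tau=(p\tau'+\tau^\circ)/(p+1)$ with $\tau^\circ$ negligible. The vector $\tau^\circ$ is the moment vector of the strictly positive kernel
$$2^{-n}\Big(1+\sum_sy_s\lambda_s(w)+\sum_{s<t}\tau^\circ_{st}y_sy_t\Big),$$
where $\lambda_s$ is the form in $W$ with the moments that $\tau^\circ$ prescribes for $Y_s$. Mixing the two kernels and applying Lemma 1(b) proves existence.

#### Propagation

Let $H=h(W)+JY$, so that $E[Y_s\mid W,Y_{-s}]=\tanh H_s$. We first assume
$$\max_sE\big(|H_s|-\tfrac14\big)_+^2\le p^{-20}. \tag{2}$$
This assumption is removed in Step 6. Let $\Pi$ be the projection onto forms in $W$, and put $\tilde Y=Y-\mu$.

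**Step 1: the local fields are small.** Since $H_s$ is a form in the other nodes,
$$E[H_s\tanh H_s]=E[H_sY_s]\le\sqrt\rho\,\|H_s\|.$$
Also $x^2\le2x\tanh x+2(|x|-\frac14)_+^2$. With (2), this gives
$$\|H_s\|\le3\sqrt\rho,\qquad \sum_tJ_{st}^2\le18\rho,\qquad P(|H_s|>\tfrac12)\le16p^{-20}. \tag{3}$$
The middle bound uses $H_s-\Pi H_s=(J\tilde Y)_s$ and $S\succeq I/2$.

**Step 2: a discrete Cramér–Rao inequality.** We show that
$$\Delta:=I-J-S^{-1}\succeq-C\rho I. \tag{4}$$
Define the bounded scores
$$\sigma_s=\frac{\mathbf 1\{|H_s|\le1\}\,Y_s}{2P(Y_s\mid W,Y_{-s})}.$$
Then $E[\sigma_s\mid W,Y_{-s}]=0$ and $E\sigma_sY_s=P(|H_s|\le1)$. So $E\sigma\tilde Y^\top$ is a diagonal matrix equal to $I+O(p^{-20})$. Projecting $\sigma$ onto $\tilde Y$ gives
$$E\sigma\sigma^\top\succeq S^{-1}-O(p^{-20})I .$$

On the diagonal, $E\sigma_s^2=E[\cosh^2H_s;|H_s|\le1]=1+O(\rho)$.

For $s\ne t$, condition on everything except $(Y_s,Y_t)$. The conditional law is
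$$q(y,y')=e^{\alpha y+\beta y'+J_{st}yy'}/\mathcal Z(J_{st}).$$
By (3), $|\alpha|,|\beta|\le3/4$ outside an event of probability $O(p^{-20})$, and then both indicators equal $1$. The product of the two marginals of $q$ is $q(y,y')-yy'D_0$, where
$$D_0=q_{++}q_{--}-q_{+-}q_{-+}=\frac{2\sinh(2J_{st})}{\mathcal Z(J_{st})^2}.$$
The conditional expectation of $\sigma_s\sigma_t$ is therefore
$$\sum_{y,y'}\frac{yy'\,\big(q(y,y')-yy'D_0\big)}{4\,q(y,y')}=-\frac{\sinh 2J_{st}}2\cdot\frac{\mathcal Z(-J_{st})}{\mathcal Z(J_{st})}=-J_{st}+O(J_{st}^2).$$
By (3), the matrix $E\sigma\sigma^\top-(I-J)$ has absolute row sums $O(\rho)$. This proves (4).

**Step 3: fourth moments.** We show that
$$\sum_sEH_s^4\le Cp\rho^2R^2. \tag{5}$$
Put $e=H-\tanh H$, coordinatewise, and put $F=\Pi e$ and $G=Ee\tilde Y^\top$. Since $\Pi\tanh H=\mu$,
$$H=\mu+F+J\tilde Y. \tag{6}$$
Callen's identity gives $E(Y-\tanh H)\tilde Y^\top=I-D$, where $D=\mathrm{diag}(E\tanh^2H_s)$ has entries $O(\rho)$. Expanding the left side gives $G=-D-\Delta S$. By (6),
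$$\sum_sEH_se_s=\sum_sE\mu_se_s+\sum_s\|F_s\|^2+\mathrm{tr}(JG).$$
Since $\mathrm{tr}(JD)=0$ and $J=I-S^{-1}-\Delta$,
$$\mathrm{tr}(JG)=\mathrm{tr}(\Delta S\Delta)-\mathrm{tr}\big(\Delta(S-I)\big).$$

For the first term, Bessel's inequality gives
$$\mathrm{tr}(\Delta S\Delta)=\|(G+D)S^{-1/2}\|_{\mathrm F}^2\le2\sum_s\|e_s\|^2+Cp\rho^2 .$$
For the second, note that $S-(1-\rho)I$ is positive semidefinite with trace at most $p\rho$. Also $\mathrm{tr}\,\Delta=n-\mathrm{tr}\,S^{-1}\le0$. So (4) gives
$$-\mathrm{tr}\big(\Delta(S-I)\big)=-\mathrm{tr}\big(\Delta(S-(1-\rho)I)\big)+\rho\,\mathrm{tr}\,\Delta\le Cp\rho^2 .$$
Using $\|F_s\|\le\|e_s\|$, we obtain
$$\sum_sE\big[H_se_s-3e_s^2-\mu_se_s\big]\le Cp\rho^2 .$$

When $|H_s|\le1/2$, we have $H_se_s\ge H_s^4/4$ and $|e_s|\le|H_s|^3/3$. By Young's inequality, the bracket is then at least $H_s^4/12-C\mu_s^4$. The event $|H_s|>1/2$ contributes $O(p^{-18})$ for each $s$, by (3). Finally, $E\mu_s^4\le2\rho^2R^2$ because $W$ has reach $R$. This proves (5).

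**Step 4: the external field.** Let $Z$ be a form in $W$ with $\|Z\|=1$. Up to a negligible term,
$$Ee_sZ\le R\,E|e_s|\le R\,\|H_s\|\,(EH_s^4)^{1/2}.$$
Taking the supremum over $Z$ and using (5) gives $\sum_s\|F_s\|^2\le Cp\rho^3R^4$.

Choose an absolute constant $C_1$ large enough, and put
$$a=C_1\rho R^2,\qquad K=(1+a)I-J.$$
By (4), $K\succeq S^{-1}+aI/2$. The hypothesis $R'\sqrt\rho\le1/12$ gives $a\le C(p\rho)^{-1/2}\le Cp^{-1/4}$.

Call $w$ *typical* if $|\mu_s(w)|\le R\sqrt\rho$ and $|F_s(w)|\le R\|F_s\|$ for all $s$. Atypical values have negligible probability. By (6), $f:=h-K\mu=F-a\mu$. So, for typical $w$,
$$|\mu|_\infty^2\le a,\qquad |f|^2\le Cpa^3,\qquad f^\top K^{-1}f\le Cpa^2. \tag{7}$$

**Step 5: comparison with a Gaussian.** Fix a typical $w$, and define
$$\Xi(g)=2^{-n}\sum_y\exp\Big\{g\cdot(y-\mu)-\tfrac12(y-\mu)^\top K(y-\mu)\Big\}.$$
Since $y_s^2=1$, we have $E[e^{u\cdot\tilde Y}\mid w]=\Xi(f+u)/\Xi(f)$.

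Write $K^{-1}=B\,\mathrm{diag}(1/k_j)B^\top$ with $B$ unit lower triangular. The number $1/k_j$ is a conditional variance under $N(0,K^{-1})$. It therefore lies between $1/K_{jj}=1/(1+a)$ and $(K^{-1})_{jj}\le S_{jj}\le1$. Hence
$$1\le k_j\le1+a,\qquad \sum_{i<j}B_{ji}^2\le2a .$$

For an upper bound on $\Xi(g)$, complete the square. The remaining exponent is $-\frac12\sum_jk_j(y_j-\ell_j)^2$, where $\ell_j$ is affine in $y_1,\dots,y_{j-1}$. For every real $\ell$,
$$\tfrac12\sum_{y=\pm1}e^{-k_j(y-\ell)^2/2}=e^{-k_j/2}\,e^{-k_j\ell^2/2}\cosh(k_j\ell)\le e^{-k_j/2+Ca^2}.$$
This holds because $\log\cosh x-x^2/2\le-c\min(x^4,x^2)$. Summing over $y_n,\dots,y_1$ in turn gives
$$\log\Xi(g)\le\tfrac12g^\top K^{-1}g-\tfrac12\sum_jk_j+Cpa^2. \tag{8}$$

For a lower bound, use Gibbs' variational inequality with the law from Lemma 2 for this $\mu$ and $B$. Its relative entropy to the uniform law is at most $\sum_jE(\bar y_j^2/2+\bar y_j^4)$. Up to negligible terms, it has
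$$E(Y-\mu)=0,\qquad E(Y-\mu)^\top K(Y-\mu)=\sum_jk_j(1-E\bar y_j^2).$$
Since $k_j\ge1$ and $E\bar y_j^4\le Ca^2$,
$$\log\Xi(f)\ge-\tfrac12\sum_jk_j-Cpa^2. \tag{9}$$

Combining (7)–(9) with $K^{-1}\preceq S$ gives
$$E[e^{u\cdot\tilde Y}\mid w]\le\exp\{u^\top Su+Cpa^2\}\qquad\text{for all }u.$$
By Chernoff's bound, $|u\cdot\tilde Y|\le C\sqrt p\,a\,\|u\cdot\tilde Y\|$ outside an event of conditional probability $2e^{-pa^2}$. This is negligible, since $\sqrt p\,a\ge T$. Every form in $(W,Y)$ is an orthogonal sum $\Pi Z+u\cdot\tilde Y$. So $(W,Y)$ has reach $R+C\sqrt p\,a\le C_2TR^2=R'$, which fixes $C_2$.

**Step 6: removing (2).** By (3) and Step 5, $|H_s|\le3R'\sqrt\rho\le1/4$ outside a negligible event. Thus (2) implies the same inequality with $p^{-21}$ on the right.

For $0\le t\le1$, multiply $\Gamma_{YW}$ by $t$ and the off-diagonal entries of $\Gamma_{YY}$ by $t^2$. The resulting matrices lie in $\mathcal C(\rho)$. Each is attained, by the existence claim, and the parameters are continuous in $t$ by Lemma 1. The left side of (2) vanishes at $t=0$ and never lies in $(p^{-21},p^{-20}]$. So (2) holds at $t=1$. ∎

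### 6.3 Proof of Theorem 1(b)

Put $\gamma=\gamma_m<1/2$, and
$$N=\lfloor\kappa p/2\rfloor,\qquad\rho=\Lambda N^{-\gamma},\qquad T=\sqrt N\rho,\qquad R_i=T^{2^i-1}.$$
Then $R_{i+1}=TR_i^2$ and $\rho R_{m-1}^2=\Lambda^{2^m-1}$. The large constant $\Lambda$ is chosen at the end. The constants $c,C$ do not depend on $\Lambda$, once $N$ is large in terms of $\Lambda$.

We construct a BDMRF on the first $m-1$ blocks. It uses two groups of $N$ nodes in $V_1$ and one such group in each of $V_2,\dots,V_{m-1}$. All other nodes are independent. The law will be invariant under a global change of sign and under permutations within groups.

We also construct an event $\mathcal A$ with $P(\mathcal A)\asymp N^{-1/2}$, and linear combinations $Z_1,\dots,Z_{m-1}$ of the group averages, such that for every fixed $j$,
$$E[|Z_i|^j\mid\mathcal A^c]\le C_j,\qquad E[|Z_i|^j\mid\mathcal A]\le C_jR_i^j,\qquad P(|Z_i|\ge cR_i\mid\mathcal A)\to1. \tag{10}$$
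Since $R_{m-1}^2=o(\sqrt N)$, this implies $EZ_i^2\le C$.

**The first block.** Let $U(\phi)=(1-\rho)\phi^2/2-\log\cosh\phi$. Its minimizers are $\pm\phi_0$, where $\phi_0^2\sim3\rho$. We have $U(\phi)-U(\phi_0)\asymp(\phi^2-\phi_0^2)^2$ for $|\phi|\le1$, and $U(\phi)-U(\phi_0)\asymp\phi^2$ otherwise. Draw $(\phi,\phi')$ with density proportional to
$$\exp\Big\{-NU(\phi)-NU(\phi')+\frac{\log N}{4\phi_0^2}\,\phi\phi'\Big\}.$$
Given these values, draw the two groups independently, with means $\tanh\phi$ and $\tanh\phi'$. Integrating out $(\phi,\phi')$ is a Gaussian integral, and it yields an Ising model.

Write $\phi=\varepsilon\phi_0(1+\zeta/T)$ with $\varepsilon=\mathrm{sign}\,\phi$, and likewise for $\phi'$. Then $N(U(\phi)-U(\phi_0))$ is at least $c\zeta^2$, and it is at most $C\zeta^2$ when $|\zeta|\le T$. The coupling term equals
$$\tfrac14\varepsilon\varepsilon'\log N+o(1)\,(1+\zeta^2+\zeta'^2).$$
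So $\mathcal A=\{\varepsilon\ne\varepsilon'\}$ has probability of order $N^{-1/2}$. Given the signs, $(\zeta,\zeta')$ has density at most $Ce^{-c(\zeta^2+\zeta'^2)}$.

The group averages $M,M'$ differ from $\tanh\phi,\tanh\phi'$ by $O(N^{-1/2})$ in every conditional $L^j$ norm. Put
$$Z_0=(M+M')/\sqrt\rho,\qquad Z_1=\sqrt{N\rho}\,(M-M').$$
Then (10) holds for $i=1$. Both variances are of order $1$; the lower bound for $Z_1$ uses the bounded density of $(\zeta,\zeta')$. By symmetry, $Z_0$ and $Z_1$ are uncorrelated.

**The intermediate blocks.** Given $Z_i$ with $i\le m-2$, put $\eta=\rho R_i^2=o(1)$ and $x=\sqrt\rho\,Z_i$. Draw $\phi$ with density proportional to $e^{-NV(\phi)}$, where
$$V(\phi)=\frac{(\phi-\eta x)^2}{2(1-\eta)}-\log\cosh\phi .$$
Draw the group in $V_{i+1}$ independently with mean $\tanh\phi$, and let $M$ be its average. Integrating out $\phi$ gives the CRF proportional to $\exp\{N\eta xM+N(1-\eta)M^2/2\}$. Put
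$$Z_{i+1}=\sqrt{N\eta}\,(M-x).$$

We have $\eta\le V''(\phi)\le2\eta+\phi^2$. Let $\phi_*$ minimize $V$, and put $M_*=\tanh\phi_*$. By strong log-concavity, $\sqrt{N\eta}\,(M-M_*)$ has bounded conditional moments of every order, uniformly in $x$. The equation $V'(\phi_*)=0$ reads
$$\eta(x-M_*)=\operatorname{artanh}M_*-M_*.$$
So $M_*$ lies between $0$ and $x$. Considering separately whether or not $|M_*|\le|x|/2$ gives the lower bound in
$$\min\Big\{\frac{|x|}2,\frac{|x|^3}{24\eta}\Big\}\le|x-M_*|\le\frac{C|x|^3}{\eta}.$$

The upper bound gives $\sqrt{N\eta}\,|x-M_*|\le C(T/R_i)|Z_i|^3$. When $|Z_i|\ge cR_i$, the lower bound gives $\sqrt{N\eta}\,|x-M_*|\ge c'\sqrt N\eta=c'R_{i+1}$. Since $T\le R_i$, this proves (10) for $i+1$.

With probability tending to $1$, we have $|x|\le\sqrt\eta$. In that case $V''\le C\eta$ within distance $(N\eta)^{-1/2}\le\sqrt\eta$ of $\phi_*$. The density of $\sqrt{N\eta}\,(\phi-\phi_*)$ is then bounded, so the conditional variance of $Z_{i+1}$ given the earlier blocks is at least $c$.

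**The correlations are weak.** Let $\Gamma_0$ be the correlation matrix of the first $m-1$ blocks. We show that $\Gamma_0\in\mathcal C(C\rho)$.

The covariance matrix of $(Z_0,\dots,Z_{m-1})$ has bounded entries. Its determinant is at least $c$, by the conditional variance bounds. So it is at least $c'I$.

Write $Z_i=u_i\cdot X$. Then $|u_0|^2=2/(N\rho)$, $|u_1|^2=2\rho$ and $|u_{i+1}|\le\sqrt\rho R_i+TR_i|u_i|$. By induction,
$$|u_i|\le C\sqrt\rho\,R_i/T\qquad(i\ge1). \tag{11}$$
Thus all $|u_i|$ tend to $0$. The $u_i$ span the vectors that are constant on each group and vanish elsewhere. On that space, we conclude that $u^\top\Gamma_0u\ge|u|^2$.

By exchangeability, the contrasts within a group with average $M$ are eigenvectors of $\Gamma_0$, with eigenvalue at least $1-EM^2$. In the first block $EM^2\le C\rho$ directly. In later blocks the same bound follows from $M=\sqrt\rho Z_i+Z_{i+1}/\sqrt{N\eta}$. Hence $\Gamma_0=(1-C\rho)I+\Sigma$ with $\Sigma\succeq0$.

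**The last block.** Let $u=u_{m-1}$, and let $\xi$ be a random vector with covariance $\Sigma$. Assign the signal $\xi$ to the first $m-1$ blocks. Assign the common signal $\sqrt\rho\,u\cdot\xi$ to $N$ nodes of $V_m$, and zero to the rest. Add independent noise to make all variances equal to $1$. The resulting matrix $\Gamma$ extends $\Gamma_0$, and it lies in $\mathcal C(C\rho)$ because $u^\top\Sigma u\le C$.

Suppose that a BDMRF attains $\Gamma$. By Lemma 1, its first $m-1$ blocks have the law constructed above. Let $\bar Y$ be the average of the $N$ chosen nodes. The signal cancels in $\bar Y-\sqrt\rho Z_{m-1}$, so (11) gives
$$E(\bar Y-\sqrt\rho Z_{m-1})^2\le\frac1N+\rho|u|^2\le\frac1N+\frac{C\Lambda^{2^m-1}}{N\rho}=o(N^{-1/2}).$$
Now choose $\Lambda$ so large that $c\sqrt\rho R_{m-1}\ge2$. By (10), $\sqrt\rho\,|Z_{m-1}|\ge2$ with probability at least $cN^{-1/2}$. Since $|\bar Y|\le1$, the same expectation is at least $cN^{-1/2}$. This is a contradiction, so $\rho^*\le C\Lambda N^{-\gamma}$. ∎

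### 6.4 Proof of Corollary 1

Divide every block into $m!$ nearly equal parts, one for each order. For each order, put the matrix from Section 6.3 on the corresponding parts. Let $\Gamma$ be the direct sum of these matrices.

Suppose that a BDMRF attains $\Gamma$. We claim that the summands are independent under it. Assume this for the earlier blocks, and replace the next kernel by the product of the conditional laws of the separate summands. This preserves the moments. By subadditivity of entropy, it does not increase $\mathcal D$. By Lemma 1(a), it therefore leaves the kernel unchanged, which proves the claim.

All weights between different summands must then vanish, so each summand is attained by a BDMRF of its own. This is impossible for the summand designed for the order in use. ∎

### 6.5 Proof of Theorem 3

**(a)** Let $\Gamma\in\mathcal C(\rho)$ with $\rho=c/p$. We show by induction that the first $i$ blocks can be matched, with relative entropy to $\otimes\nu_s$ at most $4p\rho^2$ times their number of nodes.

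This entropy is at most $4c^2$. For small $c$, Pinsker's inequality shows that each of these nodes has variance at least $1/2$. Add the nodes of the next block one at a time, using the kernels $(1+\ell_sx)\,\nu_s(dx)$. Here $\ell_s$ is the linear function of the preceding nodes with $E\ell_sX_t=\Gamma_{st}$.

The covariance matrix of the preceding nodes is at least $(\frac12-p\rho)I\succeq I/4$. Hence $|\ell_s|\le4Lp\rho\le1/(2L)$ and $E\ell_s^2\le4p\rho^2$. The kernel is therefore positive, gives the new node the law $\nu_s$, and matches the required moments. It adds at most $E\ell_s^2$ to the relative entropy. Lemma 1 replaces the kernel of the whole block by a CRF with the same moments and no larger entropy.

**(b)** Let $\Psi$ be the Cramér transform of $\nu$. By hypothesis, there are $\delta>0$ and a point $x_0\ne0$, interior to the convex hull of the support, with $\Psi(x_0)\le(\frac12-4\delta)x_0^2$. Choose $\epsilon>0$ so that $|\Psi(x)-x^2/2|\le\delta x^2$ for $|x|\le\epsilon$.

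Put $b=2L/\epsilon$ and $r=\Lambda/N$, where $\Lambda$ is a large constant. We may assume that $N$ is large in terms of $\Lambda$. Let $\Gamma\in\mathcal C(b^2r)$ be the one-factor matrix with loading $\sqrt r$ on the $N$ given nodes of $V_1$, loading $b\sqrt r$ on $N$ later nodes, and loading zero elsewhere. Suppose that $P$ attains $\Gamma$. Let $M$ and $M'$ be the averages of the two groups.

We first build a competitor for the first group. Let $\vartheta=x_0$ with probability $r/(x_0^2+r)$, and $\vartheta=-r/x_0$ otherwise. Then $E\vartheta=0$ and $E\vartheta^2=r$. Given $\vartheta$, draw the group independently from the exponential tilt of $\nu$ with mean $\vartheta$. This has the required moments. By Lemma 1(a) and convexity, the law of the group under $P$ has relative entropy to $\nu^{\otimes N}$ at most
$$N\,E\Psi(\vartheta)\le\Lambda(\tfrac12-3\delta).$$

Under $\nu^{\otimes N}$, Chernoff's bound gives $\Pr(N\Psi(M)\ge t)\le2e^{-t}$. Hence $Ee^{(1-\delta)N\Psi(M)}\le2/\delta$ under that law. The variational formula for relative entropy now gives
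$$(\tfrac12-2\delta)\,N\,E_P[M^2;|M|\le\epsilon]\le(1-\delta)N\,E_P\Psi(M)\le\Lambda(\tfrac12-3\delta)+\log(2/\delta).$$
Since $N\,E_PM^2\ge\Lambda(1-1/N)$, it follows for large $\Lambda$ that
$$E_P[M^2;|M|>\epsilon]\ge\delta\Lambda/N.$$

On the event $|M|>\epsilon$, we have $|M'|\le L\le b|M|/2$. So $E_P(M'-bM)^2\ge b^2\delta\Lambda/4N$. On the other hand, the common factor cancels in $M'-bM$, and all variances are at most $L^2$. So $E_P(M'-bM)^2\le L^2(1+b^2)/N$. These bounds conflict when $\Lambda$ is large. ∎

### 6.6 Proof of Theorem 4

We work with raw counts, so the target has means $\lambda$ and covariances $\lambda\rho$. Normalizability forces $J_{st}\le0$ [4].

Suppose that two CRFs over the same law of $W$ have parameters $\theta,\theta'$ and finite moment vectors $\tau,\tau'$. Their symmetrized relative entropy is
$$(\theta-\theta')\cdot(\tau-\tau')\ge0, \tag{12}$$
with equality only when they coincide.

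Suppose that the target is attained. If $|V_1|\ge2$, compare the first block with independent Poisson variables of mean $\lambda$. The left side of (12) is $\lambda\rho\sum_{s<t}J_{st}\le0$. This forces independence, a contradiction. So $V_1=\{1\}$.

Let $Q$ be the kernel under which nodes are conditionally independent given $X_1$, each Poisson with log-mean $\alpha+\beta X_1$. Choose $\beta>0$ with $\lambda(e^\beta-1)=\rho$, and choose $\alpha$ to give mean $\lambda$. Each such node has covariance $\lambda\rho$ with $X_1$. Any two of them have covariance
$$\lambda^2(e^{\rho^2/\lambda}-1)<\lambda\rho$$
when $\rho$ is small.

If $|V_2|\ge2$, comparing the second block with $Q$ in (12) again gives a contradiction. So $V_2=\{2\}$, and $X_2$ is drawn from $Q$. For every $t>0$ and every real $t'$,
$$Ee^{tX_2+t'X_1}=E\exp\{(e^t-1)e^{\alpha+\beta X_1}+t'X_1\}=\infty. \tag{13}$$

Now consider the third block, with $n$ nodes. Let $A(h)$ be its log-partition function, for the base measure $\prod_s1/y_s!$. Keeping only one coordinate nonzero gives $A(h)\ge\max_se^{h_s}$. Convexity and $J_{st}\le0$ give, for $t>0$,
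$$A(h)\le t\,E\Big[\sum_sY_s\,\Big|\,W\Big]+e^{-t}\sum_se^{h_s}.$$
Taking $t=\log2n$ shows that finite means require $Ee^{h_s}<\infty$ for every $s$. By (13), all weights on $X_2$ are therefore non-positive.

Finally, compare the third block with $Q$. The only moments that differ are $EY_sX_2$ and $EY_sY_t$, and they are strictly larger than under $Q$. The corresponding parameters are non-positive in the model and zero in $Q$. So equality holds in (12), and the block is drawn from $Q$. Its covariances with $X_2$ are then too small, a contradiction. ∎
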